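\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\Rs}{\mathfrak{R}^{\mathrm{s}}_T}
\newcommand{\Rd}{\mathfrak{R}^{\mathrm{d}}_T}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sign}{sign}

\title{A Short Analysis of Online Decision-Focused Learning}
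\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online decision-focused learning, a model predicts the cost vector of a linear program and is charged the true cost of the resulting decision. Capitaine et al.\ showed that, under a margin condition, following the perturbed leader on smoothed losses has average regret $\tilde\bigO(T^{-1/4})$. Their proof bounds the Lipschitz constant of the smoothed losses and then invokes the optimal regret theorem for non-convex online learning. We give a self-contained proof that needs neither step. It consists of two elementary lemmas and a telescoping sum. It also shows that the same algorithm, retuned, has average regret $\bigO(T^{-1/3})$, even when its optimization oracle has constant error. These rates are for margin exponent $\beta=1$. For $\beta<1$ we show that the published statement is false, and the same proof gives the corrected one. The companion dynamic regret bound is recovered as well.
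\end{abstract}

\section{Introduction}\label{sec:intro}

A decision is often made by solving an optimization problem whose costs have been predicted by a model. Decision-focused learning trains this model on the cost of the decisions it leads to \citep{wilder,elmachtoub}. When the problem is a linear program, the decision jumps from vertex to vertex as the model changes, so the loss is neither convex nor continuous.

\citet{capitaine} brought this problem to the online setting. They smooth the decision with a logarithmic barrier of weight $\alpha$, and prove a static regret bound for a perturbed-leader algorithm, \texttt{DF-FTPL}, and a dynamic regret bound for a gradient algorithm, \texttt{DF-OGD}. The proof of the static bound has three parts. A margin condition controls the bias due to smoothing. The implicit function theorem shows that the smoothed loss is $\bigO(1/\alpha)$-Lipschitz. The theorem of \citet{suggala}, which carries most of the difficulty, then bounds the regret on Lipschitz losses.

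Our observation is that the margin condition can do more. The inequality that controls the bias at one parameter controls the loss on a whole ball around it, at a price that does not grow as $\alpha\to0$. A crude stability estimate is then enough.

\paragraph{Contributions.}
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item We prove the static bound of \citet[Theorem~1]{capitaine} from first principles, for their algorithm and under their assumptions. We do not differentiate the smoothed decision, bound its Lipschitz constant, reduce to an oblivious adversary, or cite a regret theorem.
\item The inequality we obtain is stronger. It improves the rate from $T^{-1/4}$ to $T^{-1/3}$ and does not require the oracle error to vanish.
\item We recover their dynamic bound from the same margin lemma. Both published theorems are obtained as stated when the margin exponent is $\beta=1$. When $\beta<1$, both are false as stated, and we prove them with the term $n\alpha$ replaced by $(n\alpha)^\beta$, where $n$ is the number of constraints.
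\end{enumerate}

\paragraph{Additional related work.}
Bounding regret by the stability of the perturbed leader goes back to \citet{kalai}. For non-convex Lipschitz losses, \citet{agarwal} obtained average regret $\bigO(T^{-1/3})$ by shifting one coordinate of an exponential perturbation. Our Lemma~\ref{lem:diam} is their argument, applied to the set of all near-minimizers instead of two consecutive leaders. Combined with the Lipschitz constant $1/\alpha$, it would give only $T^{-1/5}$ here. The optimal rate of \citet{suggala} takes a second monotonicity lemma, a case distinction for each coordinate and a self-bounding inequality, and \citet{charikar} reuse that stability estimate. Another stability argument appears in \citet[Lemma~14.3]{hazan}; it concerns Gaussian perturbations, and thus a different algorithm.

The closest idea to ours is due to \citet{block}, who use the fact that discontinuous losses can be Lipschitz in expectation. They point out an obstacle: the next leader depends on the current data. They overcome it by updating in epochs and proving a concentration inequality based on bracketing numbers. We instead confine the next leader to a set that is known before the data arrive. Sets of near-leaders also drive the analysis of online classification by \citet{buzaglo}. Finally, the case $r=0$ of our Lemma~\ref{lem:margin} is the bias estimate of \citet{capitaine}, and we extend their proof of it.

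\paragraph{Outline.}
Section~\ref{sec:framework} recalls the model. Section~\ref{sec:algorithms} states the two theorems and explains the argument. Appendix~\ref{app:beta} contains the counterexample for $\beta<1$, and Appendix~\ref{app:proofs} contains the proofs.

\paragraph{Notation.}
The norm $\|\cdot\|$ and the diameter $\diam$ are Euclidean, $e_j$ is the $j$-th coordinate vector, $[T]=\{1,\dots,T\}$ and $\ln_+=\max\{\ln,0\}$. The law $\mathrm{Exp}(\eta)^{\otimes m}$ has $m$ independent exponential coordinates of mean $1/\eta$. The symbol $\tilde\bigO$ hides a factor logarithmic in $1/\alpha$.

\section{Framework}\label{sec:framework}

The model and the assumptions are those of \citet{capitaine}.

\paragraph{Sequential decision-making.}
Decisions lie in a polytope
\[
\cW=\{w\in\R^d: s_i(w)\ge0\text{ for all }i\in[n]\},\qquad s_i(w)=b_i-A_i^\top w,
\]
with non-empty interior and diameter $D_\cW$. Costs are predicted by a model $g(\theta,x)\in\R^d$ with parameter $\theta\in\Theta\subset\R^m$. The history $\cH_{t-1}$ records the covariates, costs, parameters and decisions of rounds $1,\dots,t-1$. Round $t$ runs as follows.
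\begin{enumerate}
\item Given $\cH_{t-1}$, nature chooses a cost function $\bar g_t$ and a law from which $X_t$ is drawn.
\item The learner, who holds a parameter $\theta_t$, sees $X_t$ and plays $w^\star_t(\theta_t)$. Here $w_t^\star(\theta)$ is a vertex minimizing $\ps{g(\theta,X_t)}{\cdot}$ over $\cW$.
\item The learner sees $c_t=\bar g_t(X_t)$ and computes $\theta_{t+1}$, using a fresh random draw.
\end{enumerate}
Nature may thus adapt to the past, but does not see the draw that produced $\theta_t$. We write $\E_t$ and $\PP_t$ for conditioning on everything that precedes the draw of $X_t$, including $\theta_t$. Quantities determined by that moment are called \emph{predictable}.

\paragraph{Online decision-focused learning.}
The loss of a parameter is $f_t(\theta)=\ps{c_t}{w_t^\star(\theta)}$, and its conditional mean is $F_t(\theta)=\E_t f_t(\theta)$. The static and dynamic regrets are
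\[
\Rs=\sum_{t=1}^T f_t(\theta_t)-\inf_{\theta\in\Theta}\sum_{t=1}^T\E f_t(\theta),
\qquad
\Rd=\sum_{t=1}^T\Big(F_t(\theta_t)-\inf_{\theta\in\Theta}F_t(\theta)\Big).
\]

\begin{assumption}\label{ass:reg}
The set $\Theta$ is compact and convex, with diameter $D_\Theta$. Almost surely, for every $t$, the map $g(\cdot,X_t)$ is continuously differentiable with $\|\nabla_\theta g(\cdot,X_t)\|_{\mathrm{op}}\le G$, and $\|c_t\|\le D_\cZ$.
\end{assumption}

We let $D\le D_\Theta$ be the $\ell_\infty$-diameter of $\Theta$. The true costs of any two decisions differ by at most $B=D_\cZ D_\cW$. The second assumption concerns the predicted gap between the two best vertices,
\[
\gamma_t(\theta)=\min\big\{\ps{g(\theta,X_t)}{v-w_t^\star(\theta)}: v\ne w_t^\star(\theta)\text{ a vertex of }\cW\big\}.
\]

\begin{assumption}\label{ass:margin}
There are $C_0>0$ and $\beta\in(0,1]$ such that, almost surely, $\PP_t(\gamma_t(\theta)<\varepsilon)\le C_0\varepsilon^\beta$ for all $t\in[T]$, $\theta\in\Theta$ and $\varepsilon\in[0,1]$.
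\end{assumption}

We enlarge $C_0$ if necessary so that $C_0\ge1$. The inequality then holds for all $\varepsilon\ge0$.

\section{Online algorithms for decision-focused learning}\label{sec:algorithms}

\paragraph{On the regularization.}
Both algorithms learn from the smoothed loss $\tilde f_t(\theta)=\ps{c_t}{\tilde w_t(\theta)}$, where, for a weight $\alpha_t>0$,
\[
\tilde w_t(\theta)=\argmin_{w\in\cW}\big\{\ps{g(\theta,X_t)}{w}+\alpha_t\cR(w)\big\},
\qquad \cR(w)=-\sum_{i=1}^n\ln s_i(w).
\]
The barrier $\cR$ is strictly convex and blows up at the boundary. Hence $\tilde w_t(\theta)$ is unique, interior and continuous in $\theta$. Our bounds are expressed through
\[
\Lambda=BC_0(GD_\cW)^\beta
\qquad\text{and}\qquad
\psi(a)=BC_0\,(na)^\beta\Big(1+\ln_+\frac1{na}\Big).
\]
As Lemma~\ref{lem:margin} shows, moving the parameter by $r$ costs at most $\Lambda r^\beta$ on average, and smoothing with weight $a$ costs at most $\psi(a)$.

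\paragraph{On the oracle.}
Since $\tilde f_t$ is not convex, minimization is left to an oracle. We take the oracle and all tie-breaking rules to be measurable.

\begin{definition}
A $\xi$-approximate oracle $\mathbf O_\xi$ returns, for each function $f:\Theta\to\R$ submitted by the algorithm, a point of $\Theta$ at which $f$ is at most $\inf_\Theta f+\xi$.
\end{definition}

\subsection{Decision-Focused Follow The Perturbed Leader}

\texttt{DF-FTPL} uses a constant weight $\alpha_t=\alpha$, starts at any $\theta_1\in\Theta$, and updates
\[
\theta_{t+1}=\mathbf O_\xi\big(L_t-\ps{\sigma_t}{\cdot}\big),
\qquad L_t=\sum_{i=1}^t\tilde f_i,
\qquad \sigma_t\sim\mathrm{Exp}(\eta)^{\otimes m}.
\]

\begin{theorem}\label{thm:static}
Under Assumptions~\ref{ass:reg} and~\ref{ass:margin}, for all $\eta,\alpha>0$, \textnormal{\texttt{DF-FTPL}} satisfies
\begin{equation}\label{eq:main}
T^{-1}\E\Rs\le\Lambda\Big(m\sqrt{8\eta D(B+\xi)}+\frac{mD}{T}\Big)^{\beta}+\frac{mD}{\eta T}+2\psi(\alpha).
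\end{equation}
In particular, with a constant depending only on $C_0$, $G$, $D_\cZ$ and $D_\cW$,
\begin{equation}\label{eq:published}
T^{-1}\E\Rs=\tilde\bigO\Big(\frac{\eta m^2D}{\alpha^2}+\frac{mD}{\eta T}+\xi+(n\alpha)^\beta\Big).
\end{equation}
If $\beta=1$, then, with constants that also depend on $D$:
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item $\eta\propto m^{1/4}n^{-1/2}T^{-3/4}$ and $\alpha\propto m^{3/4}n^{1/2}T^{-1/4}$ give $T^{-1}\E\Rs=\tilde\bigO(m^{3/4}n^{3/2}T^{-1/4}+\xi)$;
\item $\eta=T^{-2/3}$ and $\alpha=n^{-1}T^{-1/2}$ give $T^{-1}\E\Rs=\bigO(m\sqrt{1+\xi}\;T^{-1/3})$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:static}. It considers the set of parameters that come within $B+\xi$ of minimizing $L_{t-1}-\ps{\sigma_{t-1}}{\cdot}$. This set contains $\theta_t$. It also contains the next leader whatever $X_t$ turns out to be, because a single loss varies by at most $B$. The perturbation makes the set small (Lemma~\ref{lem:diam}). As the set is known before $X_t$ is drawn, the margin condition makes the smoothed loss of all its points close to $f_t(\theta_t)$ (Lemma~\ref{lem:margin}). So the learner does almost as well as the next leader, whose losses telescope.

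For $\beta=1$, the bound \eqref{eq:published} and item~(a) are Theorem~1 of \citet{capitaine}. Their hidden constant also involves the conditioning of the constraints, which ours does not. Item~(b) gives a faster rate, free of $n$, that tends to zero for any fixed $\xi$. For $\beta<1$, they state \eqref{eq:published} with $n\alpha$ in place of $(n\alpha)^\beta$, and Appendix~\ref{app:beta} shows that the exponent cannot be removed.

\begin{remark}
Apart from continuity, the proof uses the barrier only through inequality \eqref{eq:gap} below. On the simplex, the negative entropy takes values in $[-\ln d,0]$, so it satisfies $\ps{g(y,X_t)}{\tilde w_t(y)-v}\le\alpha_t\ln d$ for every vertex $v$. Thus \eqref{eq:main} holds for this regularizer too, with $\ln d$ in place of $n$.
\end{remark}

\subsection{Decision-Focused Online Gradient Descent}

\texttt{DF-OGD} computes $\vartheta_t=\mathbf O_\xi(\tilde f_t)$, draws $\delta_t$ uniformly from $[0,1]$, and updates
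\[
\theta_{t+1}=\Pi_\Theta(\theta_t-\eta_t\nabla_t),
\qquad \nabla_t=\nabla\tilde f_t\big(\vartheta_t+\delta_t(\theta_t-\vartheta_t)\big),
\]
where $\Pi_\Theta$ is the Euclidean projection. Let $P_t=\sum_{s<t}\|\vartheta_{s+1}-\vartheta_s\|$ and $q_t=(1+P_t)/t$.

\begin{theorem}\label{thm:dynamic}
Let Assumptions~\ref{ass:reg} and~\ref{ass:margin} hold and let the steps $\eta_t>0$ be non-increasing. Suppose that either \textnormal{(i)} each $\alpha_t$ is predictable, or \textnormal{(ii)} $\alpha_1$ is deterministic, $(\alpha_t)$ is non-increasing, and each $\alpha_t$ is determined before $\delta_t$ is drawn. Then \textnormal{\texttt{DF-OGD}} satisfies
\begin{equation}\label{eq:dynamic}
T^{-1}\E\Rd=\bigO\bigg(\E\bigg[\frac{1+P_T}{T\eta_T}+\frac1T\sum_{t=1}^T\Big(\frac{\eta_t}{\alpha_t^2}+\psi(\alpha_t)\Big)\bigg]+\xi\bigg).
\end{equation}
If $\beta=1$ and $(q_t)$ is almost surely non-increasing, then $\alpha_t\propto n^{-1/2}q_t^{1/4}$ and $\eta_t\propto n^{-1/2}q_t^{3/4}$ give
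\[
T^{-1}\E\Rd=\tilde\bigO\big(\E\big[\sqrt n\,(1+P_T)^{1/4}T^{-1/4}\big]+\xi\big).
\]
\end{theorem}

For $\beta=1$ we have $\psi(\alpha_t)=\tilde\bigO(n\alpha_t)$, and this is Theorem~2 of \citet{capitaine}. As in their statement, the constants also depend on $D_\Theta$ and on the conditioning of the constraints. Case~(ii) is there because their tuning depends on $\vartheta_t$, and hence on $X_t$. The proof, in Appendix~\ref{app:dynamic}, uses Lemma~\ref{lem:margin} for the bias. The rest is their adaptation of \citet{zinkevich}, which is already elementary and is included for completeness.

\section{Conclusion}

The static guarantee for online decision-focused learning follows from two facts: near-leaders are close to one another, and under the margin condition nearby parameters usually lead to nearly the same decision. Smoothing enters the analysis only as a bias, although it may well help in implementing the oracle. We do not know whether \texttt{DF-FTPL} attains the rate $T^{-1/2}$ when $\beta=1$.

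\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2019)]{agarwal}
N.~Agarwal, A.~Gonen, and E.~Hazan.
Learning in non-convex games with an optimization oracle.
In \emph{COLT}, 2019. arXiv:1810.07362.

\bibitem[Block et~al.(2023)]{block}
A.~Block, A.~Rakhlin, and M.~Simchowitz.
Oracle-efficient smoothed online learning for piecewise continuous decision making.
In \emph{COLT}, 2023. arXiv:2302.05430.

\bibitem[Boyd and Vandenberghe(2004)]{boyd}
S.~Boyd and L.~Vandenberghe.
\emph{Convex Optimization}. Cambridge University Press, 2004.

\bibitem[Buzaglo and Hazan(2026)]{buzaglo}
G.~Buzaglo and E.~Hazan.
Oracle-efficient online classification with stochastic inputs and adversarial outputs.
arXiv:2609.33760, 2026.

\bibitem[Capitaine et~al.(2026)]{capitaine}
A.~Capitaine, M.~Haddouche, E.~Moulines, M.~I. Jordan, E.~Boursier, and A.~Durmus.
Online decision-focused learning.
In \emph{ICLR}, 2026. arXiv:2505.13564.

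\bibitem[Charikar et~al.(2026)]{charikar}
M.~Charikar, C.~Pabbaraju, and A.~Tewari.
From non-convex to strongly convex: Curvature-adaptive FTPL for online optimization.
arXiv:2606.02948, 2026.

\bibitem[Elmachtoub and Grigas(2022)]{elmachtoub}
A.~N. Elmachtoub and P.~Grigas.
Smart ``predict, then optimize''.
\emph{Management Science}, 68(1):9--26, 2022.

\bibitem[Hazan(2019)]{hazan}
E.~Hazan.
\emph{Introduction to Online Convex Optimization}.
arXiv:1909.05207, first posted 2019; numbering of the revised arXiv version.

\bibitem[Kalai and Vempala(2005)]{kalai}
A.~Kalai and S.~Vempala.
Efficient algorithms for online decision problems.
\emph{Journal of Computer and System Sciences}, 71(3):291--307, 2005.

\bibitem[Suggala and Netrapalli(2020)]{suggala}
A.~S. Suggala and P.~Netrapalli.
Online non-convex learning: Following the perturbed leader is optimal.
In \emph{ALT}, pages 845--861, 2020. arXiv:1903.08110.

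\bibitem[Wilder et~al.(2019)]{wilder}
B.~Wilder, B.~Dilkina, and M.~Tambe.
Melding the data-decisions pipeline: Decision-focused learning for combinatorial optimization.
In \emph{AAAI}, 2019.

\bibitem[Zinkevich(2003)]{zinkevich}
M.~Zinkevich.
Online convex programming and generalized infinitesimal gradient ascent.
In \emph{ICML}, pages 928--936, 2003.

\end{thebibliography}

\appendix

\section{The exponent $\beta$ cannot be dropped}\label{app:beta}

The bias estimate of \citet{capitaine} contains a factor $\alpha^{\beta-1}$ that is missing from their final bounds. The following example shows that this factor is needed.

\begin{proposition}
Let $\beta\in(0,1)$ and $\alpha_1,\dots,\alpha_T\in(0,1]$. There is an instance with $m=1$, $d=2$, $n=4$ and $\xi=0$ that satisfies Assumptions~\ref{ass:reg} and~\ref{ass:margin} with constants depending only on $\beta$, and on which $P_T=0$ and both algorithms, for any step sizes, have
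\[
\E\Rs=\E\Rd=\frac12\sum_{t=1}^T\alpha_t^\beta.
\]
\end{proposition}

With the published tunings the average regret is therefore of order $T^{-\beta/4}$, whereas the published bounds are $\tilde\bigO(T^{-1/4})$.

\begin{proof}
Take $\cW=[-1,1]^2$, $\Theta=[1,2]$ and $\theta_1=2$, and let the oracle return the largest minimizer. In each round draw a fresh pair $X_t=(U,V)$ of independent variables, with $U$ uniform on $[1,2]$ and $\PP(V\le x)=x^\beta$ for $x\in[0,1]$. Set
\[
g(\theta,X_t)=V\cdot(\theta,\ \theta-U),\qquad c_t=\mathbf 1\{V\le\alpha_t\}\cdot(1,\,-1/4).
\]
Assumption~\ref{ass:reg} holds with $G=D_\cZ=\sqrt2$. The gap is $\gamma_t(\theta)=2V|\theta-U|$, so Assumption~\ref{ass:margin} follows from
\[
\PP(\gamma_t(\theta)<\varepsilon)\le\varepsilon^\beta\,\E|\theta-U|^{-\beta}\le\frac{2\varepsilon^\beta}{1-\beta}.
\]

The barrier problem splits over the two coordinates. Solving it gives, with $\varphi(z)=z/(1+\sqrt{1+z^2})$,
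\[
\tilde f_t(\theta)=\mathbf 1\{V\le\alpha_t\}\Big[-\varphi\Big(\frac{V\theta}{\alpha_t}\Big)+\frac14\varphi\Big(\frac{V(\theta-U)}{\alpha_t}\Big)\Big].
\]
The derivative $\varphi'(z)=(1+z^2+\sqrt{1+z^2})^{-1}$ is at most $1/2$ everywhere and exceeds $1/8$ on $[0,2]$. Hence every $\tilde f_t$ is non-increasing, and both algorithms stay at $\theta_t=2$, with $\vartheta_t=2$.

The true loss, however, is $f_t(\theta)=\mathbf 1\{V\le\alpha_t\}\,[-1+\frac14\sign(\theta-U)]$ almost surely. Its mean $F_t(\theta)=\alpha_t^\beta\,[-1+\frac14(2\theta-3)]$ is smallest at $\theta=1$, and $F_t(2)-F_t(1)=\alpha_t^\beta/2$.
\end{proof}

\section{Proofs}\label{app:proofs}

Assumptions~\ref{ass:reg} and~\ref{ass:margin} are in force throughout.

\subsection{Proofs of preliminary lemmas}

\begin{lemma}\label{lem:margin}
Let $\theta\in\Theta$, $r\ge0$ and $a>0$ be predictable at round $t$, with $\alpha_t\le a$. Then
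\[
\E_t\sup_{y\in\Theta,\ \|y-\theta\|\le r}\big|f_t(\theta)-\tilde f_t(y)\big|\le\Lambda r^\beta+\psi(a).
\]
\end{lemma}

\begin{proof}
Fix such a $y$, and put $v=w_t^\star(\theta)$ and $w=\tilde w_t(y)$. The first-order condition $g(y,X_t)=-\alpha_t\sum_iA_i/s_i(w)$ gives the usual gap bound for the barrier \citep[Section~11.2]{boyd}:
\begin{equation}\label{eq:gap}
\ps{g(y,X_t)}{w-v}=\alpha_t\sum_{i=1}^n\Big(1-\frac{s_i(v)}{s_i(w)}\Big)\le na.
\end{equation}
Write $w=(1-p)v+pv'$, where $p\in[0,1]$ and $v'$ is a convex combination of the vertices other than $v$. Then $\|w-v\|\le pD_\cW$, so $|f_t(\theta)-\tilde f_t(y)|\le Bp$. Since $\|g(\theta,X_t)-g(y,X_t)\|\le Gr$, we also have
\[
p\,\gamma_t(\theta)\le\ps{g(\theta,X_t)}{w-v}\le na+p\,GD_\cW r.
\]
Let $Z\le B$ be the supremum in the statement, and let $z\in(0,1)$. If $Z>Bz$, then $p>z$ for some $y$, and so $\gamma_t(\theta)<GD_\cW r+na/z$. By Assumption~\ref{ass:margin}, the subadditivity of $x\mapsto x^\beta$ and $C_0\ge1$,
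\[
\PP_t(Z>Bz)\le C_0(GD_\cW r)^\beta+C_0\min\{1,na/z\}^\beta.
\]
Now use $\E_tZ=B\int_0^1\PP_t(Z>Bz)\,dz$ and $\int_0^1\min\{1,x/z\}^\beta dz\le x^\beta(1+\ln_+\frac1x)$. The last bound is clear for $x\ge1$. For $x<1$ it follows by splitting the integral at $z=x$ and using $z^{-\beta}\le z^{-1}$.
\end{proof}

\begin{lemma}[after \citealp{agarwal}]\label{lem:diam}
Let $L:\Theta\to\R$ be continuous and let $\tau>0$. Let $S(\sigma)$ be the set of points of $\Theta$ at which $L-\ps{\sigma}{\cdot}$ is within $\tau$ of its minimum. If $\sigma\sim\mathrm{Exp}(\eta)^{\otimes m}$, then
\[
\E\diam S(\sigma)\le m\sqrt{8\eta D\tau}.
\]
\end{lemma}

\begin{proof}
Fix $j\in[m]$ and $\lambda>0$. Let $u(\sigma)$ and $\ell(\sigma)$ be the largest and smallest $j$-th coordinates of points of $S(\sigma)$. For $x\in S(\sigma)$ and $y\in S(\sigma+\lambda e_j)$,
\[
L(x)-L(y)\le\ps{\sigma}{x-y}+\tau,
\qquad
L(y)-L(x)\le\ps{\sigma+\lambda e_j}{y-x}+\tau.
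\]
Adding these gives $x_j-y_j\le2\tau/\lambda$. Hence $u(\sigma)\le\ell(\sigma+\lambda e_j)+2\tau/\lambda$.

The vector $\sigma+\lambda e_j$ has the law of $\sigma$ conditioned on its $j$-th coordinate exceeding $\lambda$, an event of probability at least $1-\eta\lambda$. Since $\ell$ takes values in an interval of length $D$, it follows that $\E\ell(\sigma+\lambda e_j)\le\E\ell(\sigma)+\eta\lambda D$. Therefore
\[
\E[u(\sigma)-\ell(\sigma)]\le\inf_{\lambda>0}\,(\eta\lambda D+2\tau/\lambda)=\sqrt{8\eta D\tau}.
\]
The diameter of $S(\sigma)$ is at most the sum of its $m$ coordinate widths.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:static}}\label{app:static}

\begin{proof}[Proof of \eqref{eq:main}]
Let $M_t(\sigma)=\min_\Theta(L_t-\ps{\sigma}{\cdot})$, with $L_0=0$, and let $\sigma_0$ be an extra independent perturbation. Set $S_1=\Theta$. For $t\ge2$, let $S_t$ be the set $S(\sigma_{t-1})$ of Lemma~\ref{lem:diam} for $L=L_{t-1}$ and $\tau=B+\xi$. Then $\theta_t\in S_t$, and $r_t=\diam S_t$ is predictable.

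Let $y_t$ minimize $L_t-\ps{\sigma_{t-1}}{\cdot}$. Since $L_t-L_{t-1}=\tilde f_t$ varies by at most $B$ over $\Theta$, we have $y_t\in S_t$, and so $\|y_t-\theta_t\|\le r_t$. Moreover $M_t(\sigma_{t-1})\ge M_{t-1}(\sigma_{t-1})+\tilde f_t(y_t)$. Lemma~\ref{lem:margin}, applied to $\theta_t$ and $r_t$, thus gives
\begin{equation}\label{eq:round}
\E f_t(\theta_t)\le\E M_t(\sigma_{t-1})-\E M_{t-1}(\sigma_{t-1})+\Lambda\,\E r_t^\beta+\psi(\alpha).
\end{equation}

Nature does not see $\sigma_{t-1}$ before round $t$, so $L_t$ is independent of $\sigma_{t-1}$, as it is of $\sigma_t$. Hence $\E M_t(\sigma_{t-1})=\E M_t(\sigma_t)$, and the first two terms on the right of \eqref{eq:round} telescope. For any fixed $\theta\in\Theta$, their sum over $t$ is
\[
\E[M_T(\sigma_T)-M_0(\sigma_T)]
\le\E L_T(\theta)+\E\max_{x\in\Theta}\ps{\sigma_T}{x-\theta}
\le\sum_{t=1}^T\E f_t(\theta)+T\psi(\alpha)+\frac{mD}{\eta},
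\]
where the last step uses Lemma~\ref{lem:margin} with $r=0$ and $\E\|\sigma_T\|_1=m/\eta$.

Finally, $r_1\le mD$, and for $t\ge2$ Lemma~\ref{lem:diam} applies conditionally on $L_{t-1}$. By Jensen's inequality,
\[
\frac1T\sum_{t=1}^T\E r_t^\beta\le\Big(\frac1T\sum_{t=1}^T\E r_t\Big)^\beta\le\Big(m\sqrt{8\eta D(B+\xi)}+\frac{mD}T\Big)^\beta.
\]
Averaging \eqref{eq:round} over $t$ and taking the infimum over $\theta$ proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:published}, \textnormal{(a)} and \textnormal{(b)}]
Since $T^{-1}\E\Rs\le B$, it suffices to prove \eqref{eq:published} when $\alpha\le1$ and $\xi\le B$. Then $x^\beta\le\alpha^\beta+(x/\alpha)^k$ for all $x\ge0$ and $k\in\{1,2\}$, as one sees by treating $x\le\alpha$ and $x>\alpha$ separately. So the first term of \eqref{eq:main} is at most
\[
\Lambda\Big(2\alpha^\beta+16B\,\frac{\eta m^2D}{\alpha^2}+\frac{mD}{\alpha T}\Big).
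\]
By the AM--GM inequality, $\frac{mD}{\alpha T}\le\frac{\eta m^2D}{\alpha^2}+\frac{mD}{\eta T}$, and \eqref{eq:published} follows. Items (a) and (b) are obtained by substitution in \eqref{eq:published} and \eqref{eq:main}, respectively.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dynamic}}\label{app:dynamic}

\begin{proof}
We have $\nabla^2\cR(w)=\sum_iA_iA_i^\top/s_i(w)^2\succeq\mu I$, where
\[
\mu=\frac{\lambda_{\min}\big(\sum_iA_iA_i^\top\big)}{\max_{i\in[n],\,w\in\cW}s_i(w)^2}>0.
\]
The implicit function theorem, applied to $\alpha_t\nabla\cR(\tilde w_t(\theta))=-g(\theta,X_t)$, shows that $\tilde f_t$ is continuously differentiable and that $\|\nabla_t\|\le GD_\cZ/(\mu\alpha_t)$. We may assume that the right side of \eqref{eq:dynamic} is finite. Then $\nabla_t$ is integrable, because $2/\alpha_t\le\eta_t/\alpha_t^2+1/\eta_T$.

In case (i) let $a_t=\alpha_t$. In case (ii) let $a_1=\alpha_1$ and $a_t=\alpha_{t-1}$ for $t\ge2$. In both cases $a_t\ge\alpha_t$ is predictable and $\sum_t\psi(a_t)\le2\sum_t\psi(\alpha_t)$. For any $\theta$, apply Lemma~\ref{lem:margin} with $r=0$ at $\theta_t$ and at $\theta$, and use $\tilde f_t(\theta)\ge\tilde f_t(\vartheta_t)-\xi$. This gives
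\begin{equation}\label{eq:linear}
\begin{aligned}
F_t(\theta_t)-F_t(\theta)&\le\E_t[\tilde f_t(\theta_t)-\tilde f_t(\vartheta_t)]+\xi+2\psi(a_t)\\
&=\E_t\ps{\nabla_t}{\theta_t-\vartheta_t}+\xi+2\psi(a_t),
\end{aligned}
\end{equation}
where the equality comes from integrating over $\delta_t$.

Put $\Delta_t=\|\theta_t-\vartheta_t\|^2$, with $\vartheta_{T+1}=\vartheta_T$. Since the projection is non-expansive,
\[
\Delta_{t+1}-2D_\Theta\|\vartheta_{t+1}-\vartheta_t\|\le\|\theta_{t+1}-\vartheta_t\|^2\le\Delta_t-2\eta_t\ps{\nabla_t}{\theta_t-\vartheta_t}+\eta_t^2\|\nabla_t\|^2.
\]
Divide by $2\eta_t$ and sum by parts, using $0\le\Delta_t\le D_\Theta^2$ and the monotonicity of $(\eta_t)$:
\[
\sum_{t=1}^T\ps{\nabla_t}{\theta_t-\vartheta_t}\le\frac{D_\Theta^2+2D_\Theta P_T}{2\eta_T}+\frac{G^2D_\cZ^2}{2\mu^2}\sum_{t=1}^T\frac{\eta_t}{\alpha_t^2}.
\]
Together with \eqref{eq:linear}, whose right side does not depend on $\theta$, this proves \eqref{eq:dynamic}.

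The stated tuning falls under case (ii), as $q_1=1$. It makes $(1+P_T)/(T\eta_T)$ proportional to $\sqrt n\,q_T^{1/4}$, and both $\eta_t/\alpha_t^2$ and $n\alpha_t$ proportional to $\sqrt n\,q_t^{1/4}$. The logarithm in $\psi(\alpha_t)$ is $\bigO(1+\ln T)$ because $q_t\ge1/T$. The claimed rate follows from $\sum_{t\le T}q_t^{1/4}\le\frac43(1+P_T)^{1/4}T^{3/4}$.
\end{proof}

\end{document}
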